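\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\C}{\mathcal C}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Vote}{\operatorname{Vote}}
\newcommand{\KL}{\operatorname{KL}}
\title{V2P: Near-Minimax Label-Free Prompt Selection\\for Every Archive and Teacher Difficulty Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Label-free distillation chooses a student's prompt by comparing its answers with those of an unverified teacher. When teacher errors depend on the question, maximizing agreement can lose a constant amount of accuracy at every sample size. We characterize how much accuracy must be lost when selecting among $K$ prompts with $B$ independent teacher calls. Let $N(x)\le\infty$ be a number of teacher answers that suffices for a plurality vote to solve question $x$. Let $D_\mu(x)$ be the probability that two prompts drawn from $\mu$ answer it differently. Define
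\[
\Psi(b)=\max_\mu\ \E\min\Bigl\{D_\mu(X),\sqrt{D_\mu(X)N(X)/b}\Bigr\}.
\]
For every finite archive of answer maps, every function $N$, and every nonatomic question distribution, the minimax loss lies between $c\Psi(B\log^2K)$ and $C\Psi(B/\log K)$. The lower bound improves to $c\Psi(B)$ when each question receives at most two distinct candidate answers. The lower bounds allow the selector to know $N$. Given enough unlabeled questions, one algorithm attains the upper bound without knowing it. Over worst-case archives, the loss is of order $\E\min\{1,\sqrt{N\log K/B}\}$ for every distribution of $N$. For bounded $N$ and small target loss, the optimal budget therefore scales with $(\E\sqrt N)^2$, whereas schedules fixed without knowing which questions are hard need order $\E N$. The algorithm also certifies its own loss without labels, apart from a term for questions on which the teacher's most likely answer is wrong.
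\end{abstract}

\section{Introduction}

A strong language model can write instructions for a smaller frozen model and also supply the answers against which those instructions are scored. Knowledge-to-Prompt (K2P; \citealp{k2p}) combines these roles. It builds an archive of candidate prompts and deploys the one whose student answers agree most often with cached teacher answers. No ground-truth answer is used.

The goal, however, is accuracy. \citet{k2p} connect it to agreement through a discrimination condition, under which nearly optimal agreement implies nearly optimal accuracy. They verify this condition for binary teachers that err independently at a constant rate. They also observe that teacher errors distort a comparison only on questions where the two candidates disagree. This leaves the central question open. If the teacher is reliable on some questions, weak on others, and consistently wrong on the rest, how well can \emph{any} label-free method select from a given archive?

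Three obstacles arise. First, agreement gives less weight to questions on which the teacher is weak, and these may be the questions that separate the prompts. Second, repeated calls can restore their weight, but the number of calls a question needs is unknown and may be infinite. Third, the value of resolving a question depends on which prompts are still competitive.

We show that one quantity, $\Psi$, accounts for all three, up to logarithmic factors in the archive size. We then give an algorithm, \emph{Votes-to-Prompt} (V2P), that attains it. Its key component is a randomized reference whose bias and second moment are both bounded by a multiple of its own expected cost. The selector can therefore use observed cost in place of unknown difficulty.

Throughout, the archive is finite, answers are explicit, and repeated teacher calls are independent given the question. We impose no relation between teacher errors and student errors across questions. Our contributions are:

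\begin{enumerate}
\item \textbf{A characterization for every archive.} For nonatomic question distributions, Theorem~\ref{thm:main} determines the minimax selection gap for each archive and each difficulty profile, up to constants and a factor $\log^3K$ in the budget. The factor is $\log K$ when candidates give at most two distinct answers per question. Within these factors, knowing where the teacher is unreliable does not help.
\item \textbf{A certificate without labels.} Theorem~\ref{thm:cert} bounds the loss using the number of rounds that V2P completes before spending its budget. Its only unobservable term concerns questions on which the teacher's most likely answer is wrong.
\item \textbf{The worst-case price of replacing labels.} Theorem~\ref{thm:worst} gives matching bounds over archives of size $K$, with universal constants, for every distribution of difficulty. It also shows that fixed query schedules, including cached references and fixed-size voting, can be polynomially more expensive.
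\end{enumerate}

\section{Related Work}

\textbf{Imperfect references and repeated queries.}
Constant-rate label noise preserves the ranking of binary classifiers \citep{angluin,natarajan}. \citet{dorner} give conditions under which single labels are better than majority votes for comparing two classifiers. Repeated queries appear in active learning \citep{kaariainen,hanneke} and in self-consistency decoding \citep{sc}. \citet{leevaliant} determine the adaptive cost of estimating the fraction of positively biased coins when all biases exceed a known gap. \citet{lin} obtain minimax rates for majority-vote accuracy and for a two-model decision, under a polynomial margin condition and with equally many answers per question. We allow arbitrary archives, countably many answers, and arbitrary difficulty profiles, with no gap or margin condition.

\textbf{Multilevel estimation.}
Our reference builds on the adaptive multilevel method of \citet{giles}, extended by \citet{hajiali}, and on the randomized telescoping of \citet{rhee}. Under a bounded-density assumption, \citet{giles} estimate one threshold probability at cost $O(\varepsilon^{-2}\log^2(1/\varepsilon))$. This anticipates the two-candidate upper bound in the middle row of Table~\ref{tab:rates}. Our addition is a plurality-based construction whose error is controlled by its cost on every individual question, including questions with tied modes.

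\textbf{Active model selection.}
\citet{katz} derive gap-dependent label bounds from experimental design, and \citet{price} give a competitive agnostic active learner. The closest algorithm to ours is Model Picker \citep{karimi}, which combines exponential weights with disagreement-based querying. In these works the queried labels define the target risk. Here they are biased by an unknown amount that varies across questions. We handle this bias with a bonus in the spirit of Exp3.P \citep{auer}, computed from realized cost. Our bounds are minimax over the correct answers and are not gap-dependent.

\section{Problem Setup}

Let $X\sim P$ be a question and $y(X)$ its correct answer in a countable set $\mathcal Y$. The archive $\C$ consists of $K\ge2$ prompts. We identify each prompt with the student's answer map $p:\mathcal X\to\mathcal Y$, and allow two prompts to have the same map. All maps are measurable. Accuracy and the selection gap of an output $\hat p$ are
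\[
J(p)=\Pr\{p(X)=y(X)\},\qquad
\Delta_{\rm sel}=\max_{p\in\C}J(p)-J(\hat p).
\]
Write $L=\log K$, with the natural logarithm. The letters $c,C$ denote positive universal constants that may change between lines.

\textbf{Teacher calls and difficulty.}
A call at $x$ returns an independent draw from a distribution $T(\cdot\mid x)$ on $\mathcal Y\cup\{\bot\}$, where $\bot$ is an invalid response. A \emph{vote of size $m$} makes $m$ calls and returns the most frequent valid answer. Ties are broken uniformly, and the vote returns $\bot$ if no answer is valid.

An instance $(y,T)$ has \emph{profile} $N:\mathcal X\to\{1,2,\ldots,\infty\}$ if
\[
\Pr\{\text{a vote of size $m$ at $x$ returns $y(x)$}\}\ge\tfrac34
\qquad\text{for every $x$ and every integer }m\ge N(x).
\]
Every instance has a smallest profile, so this is not a restriction. That profile is finite exactly where $y(x)$ has positive probability and is the unique most likely valid answer. A binary teacher that is correct with probability $(1+h)/2$, $h>0$, admits $N=\lceil3/h^2\rceil$ by Hoeffding's inequality.

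\textbf{Minimax selection gap.}
Fix $P$, $\C$, and $N$. For an integer $B\ge1$, define
\[
\Risk(B)=\inf_{\text{selectors}}\ \sup_{(y,T)\text{ with profile }N}\E[\Delta_{\rm sel}].
\]
A selector in this infimum knows $P$, $\C$, and $N$. It may randomize and make at most $B$ teacher calls at adaptively chosen questions.

\textbf{Disagreement and complexity.}
For a distribution $\mu$ on $\C$, let
\[
D_\mu(x)=\sum_{p,q}\mu(p)\mu(q)\one\{p(x)\ne q(x)\}.
\]
For $b>0$ and $d\ge0$, define
\begin{equation}
\varphi_b(d,N)=\min\{d,\sqrt{dN/b}\},\qquad
\Psi(b)=\max_\mu\E\,\varphi_b\bigl(D_\mu(X),N(X)\bigr),
\label{eq:psi}
\end{equation}
with $\varphi_b(d,\infty)=d$. We often omit the argument $N$. As a function of $d$, $\varphi_b$ is nondecreasing, concave, subadditive, and $1$-Lipschitz. For $s\ge1$,
\begin{equation}
\sqrt s\,\varphi_b(d)\le\varphi_b(sd)\le s\,\varphi_b(d),
\qquad
\varphi_b(d)\le\varphi_{b/s}(d)\le\sqrt s\,\varphi_b(d).
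\label{eq:scaling}
\end{equation}

\section{V2P: Selecting a Prompt from Teacher Votes}

V2P receives the budget $B$, a reserved set of $n$ independent questions from $P$, and the candidates' answers on those questions. It does not receive $P$ or $N$.

\subsection{Sequential Votes}

For $\ell\ge0$, the procedure $\Vote_\ell(x)$ has stages $i=0,\ldots,\ell$. Stage $i$ runs $64(\ell-i+1)$ fresh votes of size $4^i$. If a valid answer wins at least $5/8$ of them, the procedure stops and returns that answer. If no stage stops, it returns $\bot$. We let $\Vote_{-1}$ return $\bot$ without any calls.

Early stages require more repetitions. Consequently, a procedure that is likely to err must also be likely to reach an expensive stage.

\subsection{Signed References and Their Charges}
\label{sec:reference}

Given $x$, a disagreement $D\in(0,1]$, and a resolution $\eta\in(0,1]$, we form a \emph{signed reference} $Z:\mathcal Y\to\mathbb R$ and a \emph{charge} $\chi\ge0$.

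If $\sqrt D<2\eta$, make no calls and return $Z=0$, $\chi=D/(8\eta)$. Otherwise, let $\Lambda$ be the largest integer with $2^{\Lambda+1}\le\sqrt D/\eta$. Choose level $\ell\in\{0,\ldots,\Lambda\}$ with probability
\[
w_\ell=\sqrt D\,2^{-\ell-1}.
\]
With the remaining probability, return $Z=0$, $\chi=0$. At a chosen level, run $A=\Vote_\ell(x)$ and $A'=\Vote_{\ell-1}(x)$, and return
\[
Z(a)=\frac{\one\{A=a\}-\one\{A'=a\}}{w_\ell},
\qquad
\chi=(\text{number of calls made})+D\|Z\|_\infty^2.
\]

\subsection{Reserved Selection}

Algorithm~\ref{alg:v2p} maintains weights on the archive. It spends more on questions where the weighted candidates disagree. On an expensive question, it also gives a bonus to candidates that dissent from the others. This bonus protects a good prompt whose advantage lies on questions that the teacher has not resolved.

\begin{algorithm}[ht]
\caption{V2P}
\label{alg:v2p}
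\begin{algorithmic}[1]
\State Set $\eta=20\sqrt{L/B}$, $\lambda=\eta/2500$, and $t_{\max}=\lceil\sqrt{nB}\rceil$. If $\eta>1$, return any candidate.
\State Let $\mu_1$ be uniform on $\C$.
\For{$t=1,\ldots,t_{\max}$}
\State Draw $X_t$ uniformly from the reserved set, with replacement.
\State Set $d_t(p)=\mu_t\{q:q(X_t)\ne p(X_t)\}$ and $D_t=D_{\mu_t}(X_t)$.
\State If $D_t=0$, set $g_t=0$ and $\chi_t=0$. Otherwise form $(Z_t,\chi_t)$ from $(X_t,D_t,\eta)$ and set
\[
g_t(p)=Z_t(p(X_t))-\sum_q\mu_t(q)Z_t(q(X_t))
+32\eta\,\chi_t\,\frac{d_t(p)}{D_t}.
\]
\State Set $\mu_{t+1}(p)\propto\mu_t(p)e^{\lambda g_t(p)}$. Stop if $\sum_{s\le t}\chi_s\ge B/2$.
\EndFor
\State Let $\tau$ be the number of rounds completed. Return $\hat p\sim\bar\mu=\tau^{-1}\sum_{t\le\tau}\mu_t$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

\paragraph{The selection gap of a given archive.}
Call an archive \emph{two-valued} if its candidates give at most two distinct answers on each question. This includes every binary task and every comparison of two prompts.

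\begin{theorem}[Minimax label-free selection]
\label{thm:main}
Let $K\ge2$ and $B,n\ge1$.
\begin{enumerate}
\item[(a)] V2P makes at most $B$ teacher calls. For every $P$, every archive, and every instance with profile $N$,
\[
\E[\Delta_{\rm sel}]\le C\Psi(B/L)+C\sqrt{L/n}.
\]
\item[(b)] For every nonatomic $P$, every archive, and every profile $N$,
\[
c\,\Psi(BL^2)\le\Risk(B)\le C\,\Psi(B/L).
\]
If the archive is two-valued, then also $\Risk(B)\ge\Psi(B)/32$.
\end{enumerate}
\end{theorem}

The term $\sqrt{L/n}$ is the usual bound for selection from $n$ labeled questions. Apart from this term, V2P with $\lceil BL^3\rceil$ calls is within a constant factor of the minimax gap for selectors that know $N$ and make $B$ calls. For two-valued archives, $\lceil BL\rceil$ calls suffice.

The upper bound follows from two facts. The loss accumulated against the teacher's most likely answers is $O(\sqrt{BL})$, however many rounds are completed. Each round has expected charge $O(\sqrt{B/L}\,\Psi(B/L))$, up to sampling error, so many rounds are completed when $\Psi$ is small. Appendix~\ref{app:upper} proves the upper bounds, and Appendix~\ref{app:lower} proves the lower bounds.

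\paragraph{Which teacher errors are irreducible.}
\citet{k2p} bound the distortion of a comparison by the probability that the candidates disagree and one teacher answer is wrong. With repeated calls, only questions of infinite difficulty remain.

\begin{corollary}[The limit of label-free selection]
\label{cor:floor}
For nonatomic $P$, up to universal constant factors,
\[
\lim_{B\to\infty}\Risk(B)\asymp
\max_{p,q\in\C}\Pr\{N(X)=\infty,\ p(X)\ne q(X)\}.
\]
\end{corollary}

\begin{proof}
Questions of finite difficulty contribute at most $\E[\min\{1,\sqrt{N/b}\}\one\{N<\infty\}]$ to \eqref{eq:psi}, uniformly in $\mu$. This tends to zero, so $\Psi(b)\to\max_\mu\E[D_\mu\one\{N=\infty\}]$. The limit is at most the displayed pairwise maximum. Taking $\mu$ uniform on a maximizing pair shows that it is at least half of it. Apply Theorem~\ref{thm:main}(b).
\end{proof}

\paragraph{From cost to a certificate.}
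Let $y^\circ(x)$ maximize $T(a\mid x)$ over $a\in\mathcal Y$, with ties resolved in a fixed order. Define
\[
\omega_\circ=\max_{p,q\in\C}\Pr\{y^\circ(X)\ne y(X),\ p(X)\ne q(X)\}.
\]
For a mixture of prompts, write $J(\mu)=\sum_p\mu(p)J(p)$.

\begin{theorem}[Certificate for the returned mixture]
\label{thm:cert}
Suppose $B\ge400L$ and $\delta\in(0,1)$. On every instance, with probability at least $1-\delta$,
\[
\max_{p\in\C}J(p)-J(\bar\mu)\le
\underbrace{\bigl(1085+181\log(2/\delta)\bigr)\frac{\sqrt{BL}}{\tau}}_{\text{finite teacher budget}}
+\underbrace{\sqrt{\frac{2\log(4K/\delta)}{n}}}_{\text{reserved sampling}}
+\underbrace{2\omega_\circ}_{\text{persistent errors}}.
\]
\end{theorem}

The first two terms are observed. If the teacher's most likely answer is correct wherever candidates disagree, the third is zero, and no margin bound or discrimination constant is needed. Teacher calls cannot reveal whether this holds, since $y$ can be changed while $T$ stays fixed.

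\paragraph{The worst archive and the need for adaptivity.}
Let $F$ be a distribution on $\{1,2,\ldots,\infty\}$. A \emph{fixed-schedule selector} may know $P$, $\C$, and $F$, but not the function $N$. It chooses all its queries, possibly at random and with repetitions, before seeing any teacher answer. It may process the answers in any way.

\begin{theorem}[Sharp worst-case rates]
\label{thm:worst}
Fix $F$, $K\ge2$, and $B\ge1$. In the formulas below, $N\sim F$.
\begin{enumerate}
\item[(a)] The supremum of $\Risk(B)$ over question distributions, archives of size $K$, and profiles with law $F$ is, up to universal constant factors,
\[
\E\min\bigl\{1,\sqrt{NL/B}\bigr\}.
\]
\item[(b)] There is a binary task and an archive of size $K$ on which every fixed-schedule selector has worst-case expected gap at least
\[
\frac1{28}\sup\left\{\E\,\alpha(N):\ 0\le\alpha\le1,\quad
\E\frac{\alpha(N)^2}{N}\le\frac{\lfloor\log_2K\rfloor}{B}\right\}.
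\]
The worst case is over instances having a profile with law $F$, and $1/\infty=0$.
\end{enumerate}
\end{theorem}

The binary archive used for part (a) has $\Risk(B)\asymp\Psi(B/L)$. An archive consisting of copies of two prompts has $\Risk(B)\asymp\Psi(B)$. Thus both ends of the two-valued characterization are attained.

\paragraph{Resource conditions and scope.}
The upper bounds cover stochastic students by including their decoding seeds in $x$. Invalid student responses can be recorded as an answer that is never correct. The lower bounds let $y$ be any answer map, so they describe deterministic students with valid answers. They are minimax over a profile and need not hold for each individual teacher. The bound $c\Psi(BL^2)$ uses teachers that sometimes return $\bot$. With always-valid teachers, our proof gives $c\Psi(B)/L$ in general and $\Psi(B)/32$ for two-valued archives. Our constants are large, and the guarantees are not informative at the eighty-question scale of K2P's experiments.

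\section{Analysis}

\subsection{Agreement Can Fail Where Selection Is Easy}

Let $p$ and $q$ give opposite binary answers. On $40\%$ of questions, $p$ is correct and the teacher is always correct. On the remaining $60\%$, $q$ is correct and the teacher is correct with probability $0.7$. The agreement of $p$ is $0.58$, so agreement maximization eventually loses twenty percentage points. Yet the difficulty is bounded, and V2P has expected gap $O(B^{-1/2}+n^{-1/2})$.

\subsection{A Parent and Its Revisions}

Suppose the archive contains a parent and several revisions, and revision $j$ differs from the parent exactly on $E_j$. Assume these sets are disjoint and $H_j=\E[\sqrt N\one_{E_j}]<\infty$. On $E_j$ we have $D_\mu=2\mu(j)(1-\mu(j))$. Monotone convergence and Cauchy--Schwarz give
\[
\lim_{b\to\infty}\sqrt b\,\Psi(b)\asymp\Bigl(\sum_jH_j^2\Bigr)^{1/2},
\]
where the lower bound uses $\mu(j)=H_j^2/(2\sum_iH_i^2)$. For small target loss, and up to the factor $L$, each revision therefore adds a cost proportional to $H_j^2$. Teacher quality elsewhere plays no role.

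\subsection{Unequal Difficulty}

For bounded $N$ and small $\varepsilon$, Theorem~\ref{thm:worst}(a) gives an optimal worst-case budget of order $L(\E\sqrt N)^2/\varepsilon^2$. Taking $\alpha$ proportional to $N$ in part (b) shows that a fixed schedule needs at least order $L\,\E N/\varepsilon^2$.

Heavy tails separate the exponents. Suppose $\Pr(N>m)\asymp m^{-\beta}$ with $0<\beta<1$. Integrating the tail in part (a), and taking $\alpha=\one\{N>m\}$ in part (b), gives Table~\ref{tab:rates}. For $1/2<\beta<1$, adaptive selection attains the rate of ground-truth labels even though $\E N=\infty$.

\begin{table}[ht]
\centering
\caption{Teacher calls needed for expected gap $\varepsilon$ over worst-case archives, as $\varepsilon\to0$. Constants depend on the tail bounds.}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
Tail & Optimal budget, attained by V2P & Any fixed schedule\\
\midrule
$1/2<\beta<1$ & $\Theta(L\varepsilon^{-2})$ & $\Omega(L\varepsilon^{-1-1/\beta})$\\
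$\beta=1/2$ & $\Theta(L\varepsilon^{-2}\log^2(1/\varepsilon))$ & $\Omega(L\varepsilon^{-3})$\\
$0<\beta<1/2$ & $\Theta(L\varepsilon^{-1/\beta})$ & $\Omega(L\varepsilon^{-1-1/\beta})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

With independent teacher calls and explicit answers, the minimax cost of label-free selection is governed by the overlap between candidate disagreement and teacher difficulty. The quantity $\Psi$ captures this overlap up to logarithmic factors in the archive size, and V2P attains it without a noise model. Our results concern selection. Taking the archive to be an entire finite prompt space also bounds the teacher calls needed for the full distillation problem, but requires evaluating every prompt. Efficient generation with a comparable guarantee remains open, as does a constant-factor characterization for each individual archive.

\appendix

\section{Upper Bounds}
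\label{app:upper}

\subsection{Error Is Controlled by Cost}

Fix a question $x$ throughout this subsection and suppress it in the notation.

\begin{lemma}[Votes favor the mode]
\label{lem:mode}
A vote of any size returns each fixed valid answer $a\ne y^\circ$ with probability at most $1/2$. In particular, $N<\infty$ implies $y=y^\circ$.
\end{lemma}

\begin{proof}
Consider a sequence of teacher answers on which $a$ can win. It contains $a$ at least as often as $y^\circ$. Exchanging the two symbols gives a sequence of no smaller probability, on which $y^\circ$ wins with the same tie-breaking probability. The exchange is injective. Hence $a$ is returned no more often than $y^\circ$.
\end{proof}

Let $c_\ell$ be the expected number of calls made by $\Vote_\ell$, and let $e_\ell=\Pr\{\Vote_\ell\ne y^\circ\}$. Set $c_{-1}=0$.

\begin{lemma}[Sequential votes]
\label{lem:vote}
For $\ell\ge0$, $\Vote_\ell$ makes at most $114\cdot4^\ell$ calls. Moreover,
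\[
e_\ell\le4^{-\ell}c_\ell,
\qquad
\sum_{\ell\ge0}2^{-\ell}c_\ell\le C\sqrt N.
\]
\end{lemma}

\begin{proof}
The number of calls is at most $64\cdot4^\ell\sum_{j\ge0}(j+1)4^{-j}\le114\cdot4^\ell$.

\textbf{Error.}
Fix a stage $i$. Split the valid answers other than $y^\circ$ into at most three groups, each of which wins a vote with probability at most $1/2$. To do so, list these answers and find the first at which their cumulative winning probability exceeds $1/2$. Take the answers before it, that answer alone, and the answers after it. Lemma~\ref{lem:mode} controls the middle group. If there is no such answer, one group suffices.

By Hoeffding's inequality, the probability that some group wins $5/8$ of the stage's votes is at most $3e^{-2(\ell-i+1)}\le4^{i-\ell}$. Let $\pi_i$ be the probability that stage $i$ is run. An error requires either a wrong return at some stage $i<\ell$ or reaching stage $\ell$. Since stage $i$ makes at least $4^i$ calls,
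\[
e_\ell\le\sum_{i=0}^{\ell}\pi_i4^{i-\ell}\le4^{-\ell}c_\ell.
\]

\textbf{Cost.}
We may assume $N<\infty$. Put $j=\lceil\log_4N\rceil$. At a stage $i\ge j$, each vote is correct with probability at least $3/4$. The stage therefore fails to stop with probability at most $e^{-2}<1/7$. Thus $\pi_i\le7^{j-i}$ for $i\ge j$. For $\ell>j$,
\[
c_\ell\le64\sum_{i\le j}4^i(\ell-i+1)
+64(\ell-j)4^j\sum_{k\ge1}(4/7)^k
\le C4^j(\ell-j+1).
\]
Use the deterministic bound for $\ell\le j$. Summing gives $\sum_\ell2^{-\ell}c_\ell\le C2^j\le2C\sqrt N$.
\end{proof}

\begin{lemma}[Signed references]
\label{lem:ref}
For $D,\eta\in(0,1]$, the reference of Section~\ref{sec:reference} makes at most $\chi$ calls and satisfies
\begin{gather}
D\|Z\|_\infty^2\le\chi\le37D/\eta^2,\label{eq:range}\\
\sup_{a\in\mathcal Y}\bigl|\E Z(a)-\one\{a=y^\circ\}\bigr|\le8\eta\,\E\chi/D,\label{eq:bias}\\
\E\chi\le C\min\{D/\eta,\sqrt{DN}\}.\label{eq:charge}
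\end{gather}
\end{lemma}

\begin{proof}
If $\sqrt D<2\eta$, all claims follow from $Z=0$ and $\chi=D/(8\eta)<\sqrt D/4$. Assume otherwise.

Level $\ell$ makes at most $36\cdot4^{\ell+1}$ calls and has $D\|Z\|_\infty^2=4^{\ell+1}\one\{A\ne A'\}$. Since $4^{\ell+1}\le D/\eta^2$, this proves \eqref{eq:range}.

The expected number of calls is $\bar c=\sum_{\ell\le\Lambda}w_\ell(c_\ell+c_{\ell-1})\le\E\chi$. Telescoping gives $\E Z(a)=\Pr\{\Vote_\Lambda=a\}$. The left side of \eqref{eq:bias} is therefore at most
\[
e_\Lambda\le4^{-\Lambda}c_\Lambda
\le\frac{4^{-\Lambda}\bar c}{w_\Lambda}
=\frac{2^{1-\Lambda}\bar c}{\sqrt D}
\le\frac{8\eta\bar c}{D}.
\]
The last step uses $2^{\Lambda+2}>\sqrt D/\eta$.

At level $\ell\ge1$, we have $\Pr(A\ne A')\le e_\ell+e_{\ell-1}\le4^{1-\ell}(c_\ell+c_{\ell-1})$. The final bound also holds at level zero because $c_0\ge1$. Hence $\E[D\|Z\|_\infty^2]\le16\bar c$, and
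\[
\E\chi\le17\bar c\le17\sqrt D\sum_{\ell\le\Lambda}2^{-\ell}c_\ell.
\]
By Lemma~\ref{lem:vote}, the sum is at most $C\sqrt N$ and at most $114\cdot2^{\Lambda+1}\le114\sqrt D/\eta$. This proves \eqref{eq:charge}.
\end{proof}

\subsection{Accumulated Loss and the Number of Rounds}

Assume $B\ge400L$, so that $\eta\le1$, and condition on the reserved set. By \eqref{eq:range},
\[
\chi_t\le\frac{37B}{400L}\le\frac B6.
\]
The total charge, and hence the number of calls, is therefore at most $B$.

Let $J^\circ(p)=\Pr\{p(X)=y^\circ(X)\}$. Write $\widehat J^\circ$ and $\widehat\Psi$ for $J^\circ$ and $\Psi$ computed under the empirical distribution of the reserved set. Fix a maximizer $p^\circ$ of $\widehat J^\circ$, and set
\[
r_t=\widehat J^\circ(p^\circ)-\widehat J^\circ(\mu_t)\ge0,
\qquad W=\sum_{t\le\tau}r_t.
\]
Then $W/\tau=\max_p\widehat J^\circ(p)-\widehat J^\circ(\bar\mu)$.

\begin{lemma}[Accumulated loss]
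\label{lem:loss}
For every $u\ge0$, $\Pr\{W>(1085+181u)\sqrt{BL}\}\le e^{-u}$.
\end{lemma}

\begin{proof}
Consider a round with $D_t>0$ and omit its index. Write $g=f+32\eta v$, where
\[
f(p)=\sum_q\mu(q)\bigl[Z(p(X))-Z(q(X))\bigr],
\qquad v(p)=\chi\,d(p)/D.
\]
We have $|f(p)|\le2\|Z\|_\infty d(p)$ and $d(p)\le1$. Equation~\eqref{eq:range} gives $f^2\le4v$ and $v\le37/\eta^2$. Thus $|g|\le200\sqrt v$, which implies $|\lambda g|\le1$ and $\lambda g^2\le16\eta v$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ now yields
\begin{equation}
e^{\lambda g}\le1+\lambda(f+48\eta v),
\qquad
e^{-\lambda g}\le1-\lambda(f+16\eta v).
\label{eq:exp}
\end{equation}

\textbf{The weights.}
We have $\sum_p\mu(p)f(p)=0$ and $\sum_p\mu(p)v(p)=\chi$. The normalizing factor of the update is therefore at most $e^{48\lambda\eta\chi}$. This also holds when $D_t=0$. Multiplying over rounds gives, on every run,
\begin{equation}
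\frac1K\exp\Bigl(\lambda\sum_{t\le\tau}g_t(p^\circ)\Bigr)
\le\prod_{t\le\tau}\sum_p\mu_t(p)e^{\lambda g_t(p)}
\le e^{48\lambda\eta B}.
\label{eq:potential}
\end{equation}

\textbf{The bonus covers the bias.}
Condition on the past and on the current question $X$. Only candidates that disagree with $p$ contribute to $f(p)$. By \eqref{eq:bias},
\[
\E f(p)\ge\one\{p(X)=y^\circ(X)\}-\mu\{q:q(X)=y^\circ(X)\}-16\eta\,\E v(p).
\]
Insert this into the second inequality of \eqref{eq:exp} and average over $X$. A question with $D_t=0$ contributes zero to $r_t$, since $\mu_t$ has full support. We obtain
\[
\E[e^{-\lambda g_t(p^\circ)}\mid\text{past}]\le1-\lambda r_t\le e^{-\lambda r_t}.
\]
Hence $\exp(\lambda\sum_{s\le t}[r_s-g_s(p^\circ)])$ is a supermartingale. Optional stopping at the bounded time $\tau$, together with \eqref{eq:potential}, gives $\E e^{\lambda W}\le e^{L+48\lambda\eta B}$. By Markov's inequality, with probability at least $1-e^{-u}$,
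\[
W\le\frac{L+u}{\lambda}+48\eta B
=\Bigl(1085+\frac{125u}{L}\Bigr)\sqrt{BL}.
\]
Finally, $125/L\le125/\log2\le181$.
\end{proof}

\begin{lemma}[Number of rounds]
\label{lem:rounds}
We have $(\E\tau^{-2})^{1/2}\le C\widehat\Psi(B/L)/\sqrt{BL}+1/t_{\max}$.
\end{lemma}

\begin{proof}
Put $\xi_t=6\chi_t/B\in[0,1]$, and set $\xi_t=0$ after stopping. By \eqref{eq:charge} and \eqref{eq:scaling},
\[
\E[\xi_t\mid\text{past}]\le\frac{C\widehat\Psi(\eta^{-2})}{\eta B}
\le\frac{C\widehat\Psi(B/L)}{\sqrt{BL}}=:\zeta.
\]
If $\zeta=0$, then $\tau=t_{\max}$ almost surely. Otherwise, for $m,s>0$,
\[
\E\exp\Bigl(s\sum_{t\le m}\xi_t\Bigr)\le\exp\bigl((e^s-1)m\zeta\bigr).
\]
When $m\zeta<1$, take $e^s=3/(m\zeta)$ to get $\Pr\{\sum_{t\le m}\xi_t\ge3\}\le(m\zeta)^3$. When $m\zeta\ge1$, this bound is trivial. Stopping before $t_{\max}$ requires the sum of the $\xi_t$ to reach $3$. Therefore
\[
\E\tau^{-2}\le t_{\max}^{-2}+\int_0^\infty\min\{1,\zeta^3z^{-3/2}\}\,dz
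=t_{\max}^{-2}+3\zeta^2.\qedhere
\]
\end{proof}

\subsection{From Reserved Questions to Accuracy}

The differences $J(p)-J(q)$ and $J^\circ(p)-J^\circ(q)$ have the same integrand unless $y\ne y^\circ$ and $p\ne q$. Thus, for every mixture $\mu$,
\begin{equation}
\max_pJ(p)-J(\mu)\le\max_pJ^\circ(p)-J^\circ(\mu)+2\omega_\circ.
\label{eq:transfer}
\end{equation}
This is the comparison bound of \citet{k2p}, applied to the modal answer.

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Apply Lemma~\ref{lem:loss} with $u=\log(2/\delta)$. By Hoeffding's inequality and a union bound, $\max_p|\widehat J^\circ(p)-J^\circ(p)|\le\sqrt{\log(4K/\delta)/(2n)}$ with probability at least $1-\delta/2$. Combine the two events with \eqref{eq:transfer}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
If $B<400L$, then $\varphi_{B/L}(d)\ge d/20$ for $d\le1$. Taking $\mu$ uniform on a pair gives $\max_{p,q}\Pr(p\ne q)\le40\Psi(B/L)$, so any output satisfies (a).

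Otherwise, Lemma~\ref{lem:loss} gives $\E W^2\le CBL$, conditionally on the reserved set. Cauchy--Schwarz and Lemma~\ref{lem:rounds} imply
\[
\E[W/\tau\mid\text{reserved set}]\le C\widehat\Psi(B/L)+C\sqrt{L/n}.
\]
Each $D_\mu$ is a convex combination of the $K^2$ indicators $\one\{p\ne q\}$. By Massart's lemma, this class has Rademacher complexity at most $\sqrt{2\log(K^2)/n}$. Applying the $1$-Lipschitz map $\varphi_b(\cdot,N(x))$ at each question does not increase that complexity. Symmetrization costs a factor of two \citep[Chapter~26]{ssbd}, so
\[
\E\widehat\Psi(b)\le\Psi(b)+4\sqrt{L/n}.
\]
Hoeffding's inequality also gives $\E\max_p|\widehat J^\circ(p)-J^\circ(p)|\le C\sqrt{L/n}$.

By Lemma~\ref{lem:mode}, $y\ne y^\circ$ implies $N=\infty$. Taking $\mu$ uniform on a pair therefore gives $\omega_\circ\le2\Psi(b)$ for every $b$. Equation~\eqref{eq:transfer} now proves (a). A selector that knows $P$ can draw arbitrarily many reserved questions. Letting $n\to\infty$ proves the upper bound in (b).
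\end{proof}

\section{Lower Bounds}
\label{app:lower}

We use the two-point and hypercube methods of Le Cam and Assouad \citep[see][]{tsybakov}.

\subsection{Random Instances and Information per Call}

Fix a selector and $\epsilon>0$. Since $P$ is nonatomic, $\mathcal X$ has a countable partition into \emph{cells} of mass at most $\epsilon$, on each of which $N$ and all candidate answers are constant. Let $\varrho$ be the selector's worst-case expected gap over instances with profile $N$, plus $B\epsilon$. It suffices to bound $\varrho$ from below and let $\epsilon\to0$.

An \emph{ensemble} draws one correct answer for each cell, independently across cells. The teacher's law on a cell is determined by that answer and must respect the profile. Let $\bar J(p)$ be the mean accuracy under the ensemble, and put $\bar\Delta(p)=\max_q\bar J(q)-\bar J(p)$. A \emph{transcript} records the selector's randomness, queries, and observed answers.

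\begin{lemma}[Reduction to mean accuracy]
\label{lem:reduce}
In every ensemble, $\varrho\ge\E\bar\Delta(\hat p)$. Suppose two ensembles have transcript laws within total variation $1/2$, and their gaps satisfy $\bar\Delta(r)+\bar\Delta'(r)\ge G$ for every $r\in\C$. Then $\varrho\ge G/4$.
\end{lemma}

\begin{proof}
We have $\E\max_pJ(p)\ge\max_p\bar J(p)$. Given the transcript, unqueried cells retain their prior laws, and queried cells have total mass at most $B\epsilon$. Thus $\E J(\hat p)\le\E\bar J(\hat p)+B\epsilon$, which proves the first claim. For the second, integrate the two nonnegative gaps over the common part of the transcript laws. That part has mass at least $1/2$, so $2\varrho\ge G/2$.
\end{proof}

A \emph{binary cell} has two possible answers, coded $\pm1$. Its correct answer has prior mean $\theta\in[-1/2,1/2]$. The teacher returns the correct answer with probability $(1+h)/2$ and the other answer otherwise, where $h=\min\{1,\sqrt{3/N}\}$. If $h<1$, a vote of size $m\ge N$ errs with probability at most $e^{-mh^2/2}\le e^{-3/2}<1/4$. If $h=1$, it never errs. The profile is therefore respected.

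\begin{lemma}[Information per call]
\label{lem:info}
Suppose two ensembles differ only in the means $\theta(x),\theta'(x)$ of their binary cells, and set both means to zero elsewhere. Let $x_t$ denote the selector's queries. The transcript laws satisfy
\[
\KL(\mathbb P_\theta\|\mathbb P_{\theta'})
\le6\,\E_\theta\sum_t\frac{(\theta(x_t)-\theta'(x_t))^2}{N(x_t)}.
\]
\end{lemma}

\begin{proof}
Use the chain rule. The posterior of a cell depends only on answers observed in that cell, so nonbinary cells contribute zero. In a binary cell, let $s$ be the current posterior mean under the uniform prior. Under prior mean $\theta$, the posterior mean is $m_\theta=(\theta+s)/(1+\theta s)$, and the next answer has mean $hm_\theta$. If $|s|=1$, the two predictive laws coincide. Otherwise, direct calculation gives
\[
(m_\theta-m_{\theta'})^2
=(\theta-\theta')^2\,
\frac{(1-m_\theta^2)(1-m_{\theta'}^2)}{(1-\theta^2)(1-\theta'^2)}.
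\]
The divergence of the predictive laws is at most their chi-squared divergence, which is
\[
\frac{h^2(m_\theta-m_{\theta'})^2}{1-h^2m_{\theta'}^2}
\le\frac{16}{9}h^2(\theta-\theta')^2
\le\frac{6(\theta-\theta')^2}{N}.\qedhere
\]
\end{proof}

\subsection{Questions with Two Candidate Answers}

\begin{lemma}[Two-answer bound]
\label{lem:two}
For any $\mu$, let $\mathcal A_\mu$ be the set of questions on which the support of $\mu$ gives exactly two distinct answers. Then
\[
\E[\varphi_B(D_\mu)\one_{\mathcal A_\mu}]\le32\varrho.
\]
\end{lemma}

\begin{proof}
Call the left side $\Phi$. On $\mathcal A_\mu$, use binary cells with those two answers. Elsewhere, draw the correct answer uniformly from the distinct answers given by the support of $\mu$, and let the teacher always be correct.

On $\mathcal A_\mu$, let $s_r(x)$ be the code of $r(x)$, or zero if $r(x)$ is neither of the two answers. Set $s_r=0$ elsewhere. There is a constant $J_0$ such that
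\begin{equation}
\bar J_\theta(r)\le J_0+\tfrac12\E[\theta s_r]\quad(r\in\C),
\qquad\text{with equality on the support of }\mu.
\label{eq:tie}
\end{equation}

Let $\alpha=\min\{1,\sqrt{N/(BD_\mu)}\}$ on $\mathcal A_\mu$ and $\alpha=0$ elsewhere. For $p,q$ in the support, define
\[
G_{pq}=\E[\alpha\one\{p\ne q\}],
\qquad
I_{pq}=\E_0\sum_t\frac{\alpha(x_t)^2\one\{p(x_t)\ne q(x_t)\}}{N(x_t)},
\]
where $\E_0$ refers to the ensemble with $\theta=0$. Under $\mu\otimes\mu$, the mean of $G_{pq}$ is $\Phi$. The mean of $I_{pq}$ is at most $1$, because $\alpha^2D_\mu/N\le1/B$ everywhere. Hence some pair satisfies $G_{pq}/(1+I_{pq})\ge\Phi/2$.

For this pair, set
\[
\kappa=\frac1{4(1+I_{pq})},\qquad
\theta=\kappa\alpha\,\frac{s_p-s_q}{2}.
\]
Lemma~\ref{lem:info} gives $\KL(\mathbb P_0\|\mathbb P_{\pm\theta})\le6\kappa^2I_{pq}\le6/64$. By Pinsker's inequality, both laws are within total variation $1/4$ of $\mathbb P_0$. By \eqref{eq:tie}, every $r\in\C$ satisfies
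\[
\bar\Delta_\theta(r)+\bar\Delta_{-\theta}(r)
\ge\tfrac12\E[\theta(s_p-s_r)]-\tfrac12\E[\theta(s_q-s_r)]
=\kappa G_{pq}.
\]
Lemma~\ref{lem:reduce} now gives $\varrho\ge\kappa G_{pq}/4\ge\Phi/32$.
\end{proof}

For a two-valued archive, $D_\mu=0$ outside $\mathcal A_\mu$. Maximizing over $\mu$ proves $\Risk(B)\ge\Psi(B)/32$.

\subsection{Arbitrarily Many Candidate Answers}

We first reduce to Lemma~\ref{lem:two} by sampling smaller archives.

\begin{lemma}[Subsampling]
\label{lem:subsample}
For every archive, $\Psi(B)\le1536\log_2(2K)\,\varrho$.
\end{lemma}

\begin{proof}
Let $\mu$ be the equal mixture of a maximizer for $\Psi(B)$ and the uniform distribution. Its disagreement is at least a quarter of the maximizer's, so $\E\varphi_B(D_\mu)\ge\Psi(B)/4$.

Let $u(x)$ be one minus the $\mu$-weight of the most popular answer at $x$. Then $u\le D_\mu\le2u$, and $u\ge1/(2K)$ whenever $D_\mu>0$. Thus $\{D_\mu>0\}$ is covered by at most $\log_2(2K)$ sets:
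\[
\mathcal X_2=\{u>1/4\},
\qquad
\mathcal X_m=\{1/(2m)<u\le1/m\}\quad(m=4,8,\ldots;\ m\le2K).
\]
Fix $m$, and let $\nu$ be the empirical distribution of $m$ independent draws from $\mu$.

For $x\in\mathcal X_m$ with $m\ge4$, exactly one draw departs from the most popular answer with probability $mu(1-u)^{m-1}\ge1/(2e)\ge1/6$. On this event, $x\in\mathcal A_\nu$ and
\[
D_\nu(x)=\frac{2(m-1)}{m^2}\ge\frac1m\ge\frac{D_\mu(x)}2.
\]
For $x\in\mathcal X_2$ and $m=2$, the two draws disagree with probability $D_\mu(x)>1/4$. Again $x\in\mathcal A_\nu$ and $D_\nu(x)=1/2\ge D_\mu(x)/2$.

Average Lemma~\ref{lem:two} over $\nu$ and use \eqref{eq:scaling}. This gives $\E[\varphi_B(D_\mu)\one_{\mathcal X_m}]\le12\cdot32\varrho$. Sum over $m$.
\end{proof}

The next lemma moves the logarithmic factor from the loss to the budget. This is what makes the constants in Corollary~\ref{cor:floor} independent of $K$.

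\begin{lemma}[Unresolved questions]
\label{lem:saturated}
For every $b>0$, $\Psi(b)\le2\sqrt{128B/b}\,\Psi(B)+8\varrho$.
\end{lemma}

\begin{proof}
Let $\mu$ attain $\Psi(b)$. Write $D=D_\mu$ and $\mathcal H=\{N\ge128BD\}$, which is a union of cells. Outside $\mathcal H$, we have $\sqrt{DN/(128B)}\le\varphi_B(D)$. Therefore
\begin{equation}
\E[\varphi_b(D)\one_{\mathcal H^c}]\le\sqrt{128B/b}\,\Psi(B).
\label{eq:off}
\end{equation}

\textbf{Most candidates are hard to detect.}
Let $z(x)$ be an answer of largest $\mu$-weight, chosen by a fixed rule. Then $\mu\{p:p(x)\ne z(x)\}\le D(x)$. For each $f\in\C\cup\{z\}$, define an ensemble as follows. On $\mathcal H$, the correct answer is $f(x)$. The teacher returns it with probability $\min\{1,2/N(x)\}$ and returns $\bot$ otherwise. Since $e^{-2}<1/4$, this respects the profile. Outside $\mathcal H$, the correct answer is uniform over the archive's distinct answers, and the teacher is always correct. In the ensemble of $p\in\C$,
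\[
\bar\Delta_p(r)=P(\mathcal H\cap\{p\ne r\}).
\]

Couple the runs for $p$ and $z$ using the same selector randomness, the same labels outside $\mathcal H$, and the same coins for returning $\bot$. The transcripts agree unless the run for $z$ receives a valid answer in $\mathcal H\cap\{p\ne z\}$. Their total variation distance is therefore at most
\[
I_p=\E_z\sum_t\frac{2}{N(x_t)}\one\{x_t\in\mathcal H,\ p(x_t)\ne z(x_t)\}.
\]
The definition of $\mathcal H$ gives $\sum_p\mu(p)I_p\le1/64$. Thus the set $\mathcal V=\{p:I_p>1/4\}$ has $\mu(\mathcal V)\le1/16$.

For $p,q\notin\mathcal V$, the transcript laws are within total variation $1/2$. Also $\bar\Delta_p(r)+\bar\Delta_q(r)\ge P(\mathcal H\cap\{p\ne q\})$ for every $r$. By Lemma~\ref{lem:reduce},
\begin{equation}
P(\mathcal H\cap\{p\ne q\})\le4\varrho\qquad(p,q\notin\mathcal V).
\label{eq:good}
\end{equation}

\textbf{The remaining candidates contribute at most half.}
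For independent $p,q\sim\mu$, define
\[
D'(x)=\Pr\{p,q\notin\mathcal V,\ p(x)\ne q(x)\},
\qquad
D''(x)=2\Pr\{p\in\mathcal V,\ p(x)\ne q(x)\}.
\]
Then $D\le D'+D''$, and \eqref{eq:good} gives $\E[D'\one_{\mathcal H}]\le4\varrho$. If $\mu(\mathcal V)=0$, then $D''=0$. Otherwise let $\nu=\frac12\mu+\frac12\mu(\cdot\mid\mathcal V)$. The cross terms of $\nu\otimes\nu$ give
\[
D_\nu\ge\frac{D''}{4\mu(\mathcal V)}\ge4D''.
\]
In both cases, \eqref{eq:scaling} implies $\E\varphi_b(D'')\le\Psi(b)/2$. Subadditivity of $\varphi_b$ and \eqref{eq:off} now yield
\[
\Psi(b)\le\sqrt{128B/b}\,\Psi(B)+4\varrho+\tfrac12\Psi(b).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the general lower bound in Theorem~\ref{thm:main}]
Take $b=BL^2$ in Lemma~\ref{lem:saturated}. Lemma~\ref{lem:subsample} and $\log_2(2K)\le3L$ give $\Psi(BL^2)\le C\varrho$. Let $\epsilon\to0$ and take the infimum over selectors.
\end{proof}

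\subsection{Worst-Case Archives and Fixed Schedules}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
The upper bound in (a) follows from Theorem~\ref{thm:main}(a), using $D_\mu\le1$ and letting $n\to\infty$.

\textbf{A common construction.}
Let $k=\lfloor\log_2K\rfloor\ge L/2$, and let $P$ be uniform on $\{1,\ldots,k\}\times[0,1)$. For each $\sigma\in\{\pm1\}^k$, include the candidate $p_\sigma(j,v)=\sigma_j$. Add duplicates to reach size $K$. Take a profile $N$ with law $F$ on each block $\{j\}\times[0,1)$, and a function $\alpha$ with values in $[0,1]$. The ensemble indexed by $\sigma$ has binary cells with means
\[
\theta_\sigma(j,v)=\tfrac17\sigma_j\,\alpha(N(j,v)).
\]
The gap $\bar\Delta_\sigma(p_{\sigma'})$ equals $\frac17\E\alpha(N)$ times the fraction of coordinates on which $\sigma'$ and $\sigma$ differ.

Suppose that, for every $\sigma$,
\begin{equation}
\E_\sigma\sum_t\frac{\alpha(N(x_t))^2}{N(x_t)}\le k.
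\label{eq:cube}
\end{equation}
Let $\sigma^j$ be $\sigma$ with coordinate $j$ reversed. The blocks are disjoint, so Lemma~\ref{lem:info} gives
\[
\frac1k\sum_j\KL(\mathbb P_\sigma\|\mathbb P_{\sigma^j})\le\frac{24}{49}.
\]
By Pinsker's and Jensen's inequalities, the average total variation distance between neighbors is at most $\sqrt{12/49}<1/2$. For uniform $\sigma$ and $j$, the output is therefore wrong in coordinate $j$ with probability at least $1/4$. Lemma~\ref{lem:reduce} gives $\varrho\ge\E\alpha(N)/28$.

\textbf{Adaptive selectors.}
Choose $\alpha(N)=\min\{1,\sqrt{Nk/B}\}$. Every term in \eqref{eq:cube} is at most $k/B$, so that condition holds for every selector. This proves (a).

\textbf{Fixed schedules.}
Let $\alpha$ be feasible in (b), and let $F^{-1}$ be a quantile function of $F$. For $u\in[0,1)$, define
\[
N_u(j,v)=F^{-1}\bigl((v+u)\bmod1\bigr).
\]
Every $N_u$ has law $F$ on each block. For a fixed question $x$ and uniform $u$, the value $N_u(x)$ also has law $F$. The law of the schedule depends on neither $u$ nor $\sigma$. The left side of \eqref{eq:cube}, averaged over $u$, is therefore at most $B\,\E[\alpha(N)^2/N]\le k$. Hence some $u$ satisfies \eqref{eq:cube} for all $\sigma$. Let $\epsilon\to0$ and take the supremum over $\alpha$.
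\end{proof}

\end{document}
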